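# An Optimal Error Bound for Arbitrary Trained Models at Most Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

A useful guarantee for a deep network should apply to the network as trained, and should be computable from its training data. The paper *A Tight Error Bound for Deep Learning via Distribution and Loss Complexity* states such a guarantee under only i.i.d. sampling and a bounded loss. We show that its main theorem is false for models that depend on the sample, and we prove an optimal replacement. For every learning algorithm, we estimate the test error of the unmodified model from both sides, using the training set and the models trained on its prefixes. Over sample sizes between $N$ and $2N$, with average failure probability $\delta$, the accuracy is of order $(D\ln(1/\delta)/(\delta N))^{1/4}$. Here $D$ measures the complexity of the data distribution relative to a partition and does not depend on the model. With a small pool of unlabeled inputs, $D$ can be replaced by the logarithm of the number of classes. A lower bound matches this rate in $D$, $N$ and $\delta$. We also prove that no such guarantee can hold at every sample size.

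## 1 Introduction

Deep networks can fit arbitrary labels (Zhang et al., 2021), so a small training error says little by itself about the test error. Most theories therefore restrict the learner, through its capacity, stability or robustness. Others certify a compressed or randomized version of the model.

Than & Phan (2025) and the paper named above, which we call TEB, aim to avoid all such restrictions. Theorem 3.1 of TEB partitions the data space into $K$ areas. It bounds the test error of any trained model by its training losses plus an uncertainty term of order at best $n^{-1/4}+K^{-1/2}$. A model that memorizes its sample violates this bound. The theorem therefore has no literal strengthening, and the question becomes what can be certified for an arbitrary algorithm, and at what rate.

We make three contributions.

- We prove a two-sided bound for arbitrary algorithms, valid at most sample sizes. It has no capacity, stability or robustness term. At fixed confidence and bounded distribution complexity, its uncertainty is $O(n^{-1/4})$ even for fixed $K$. It improves to $K^{1/4}n^{-1/2}$ when the partition captures the distribution.
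- We derive an exactly computable version for classification. It uses unlabeled inputs and holds for every distribution.
- We prove that the general bound is optimal up to a constant, including its logarithm, and that exceptional sample sizes are unavoidable.

## 2 Related work

*Guarantees for a trained model:* Partition-based bounds go back to Xu & Mannor (2012) and were sharpened by Kawaguchi et al. (2022) and Than et al. (2025). They pay for the variation of the loss inside each area. Stability bounds now have their optimal form (Nguyen-Cung & Nguyen, 2026), but require each training point to have little influence. With unlabeled data, one can add the disagreement between the model and a surrogate to the error of the surrogate (Kääriäinen, 2005; Bazinet et al., 2026; Göring et al., 2026). For arbitrary algorithms, progressive validation estimates the *average* error of the models trained on prefixes (Blum et al., 1999; Cesa-Bianchi et al., 2004). We estimate their errors individually. Luo & Barber (2024) prove limits on assumption-free evaluation of an algorithm at a fixed sample size.

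*Origins of our tools:* Our update is a variant of exponentiated gradient (Kivinen & Warmuth, 1997). Hardt & Rothblum (2010) used such updates to answer linear queries with few mistakes, and Dwork et al. (2015) applied them to adaptive data analysis. There the data are hidden from the analyst, whereas our learner sees all of them. Interleaving several predictors to handle delay is due to Weinberger & Ordentlich (2002). The principle that an entropy budget leaves few bad sample sizes also underlies the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012). Our lower bound follows Elder (2016) in querying a direction that the posterior leaves undecided. To our knowledge, the resulting certificate and its exact rate are new.

## 3 Error bounds

This section gives a general bound in terms of the data distribution, followed by a bound with no unknown quantity.

### 3.1 Preliminaries

Let $z_1,z_2,\dots$ be i.i.d. from a distribution $P$ on $\mathcal Z$, and let the loss $\ell$ take values in $[0,C]$. An arbitrary algorithm maps $S_n=(z_1,\dots,z_n)$ to a model $h_n$. It may use randomness independent of the data. For any distribution $Q$, write $F(Q,h)=\mathbb E_{z\sim Q}\,\ell(h,z)$. The empirical loss is $F(S_n,h)$. All maps are assumed measurable.

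*Notations:* $\Gamma$ is a fixed partition of $\mathcal Z$ into areas $\mathcal Z_1,\dots,\mathcal Z_K$, with $p_i=P(\mathcal Z_i)$ and $P_i=P(\cdot\mid\mathcal Z_i)$. $T$ is the set of areas that meet $S_n$. KL is the Kullback–Leibler divergence, and $t_+=\max\{t,0\}$.

Theorem 3.1 of TEB asserts that, with probability at least $1-\delta_1-\delta_2$,

$$F(P,h_n)\le F(S_n,h_n)+\frac bn\sum_{i\in T}F(S_n\cap\mathcal Z_i,h_n)+C\sqrt{\frac{u\ln(1/\delta_2)}{2n^2}}+a_o\sqrt{\frac{\ln(1/\delta_1)}{2n}}.\tag{1}$$

Here $a_o\le C$, $b=\sqrt{0.5\,n\ln(1/\delta_1)}$ and $u=\gamma n(1+2b)+|T|b^2+\gamma^2n^2\sum_ip_i^2$. The parameters must satisfy $\gamma\ge1$ and $\delta_2\ge\exp(-u\ln\gamma/\max\{4b,8n-6\})$.

**Proposition 1.** *For some classification problem and admissible parameters with $\delta_1=\delta_2=0.01$, bound (1) fails with probability one.*

*Proof.* Let the input be uniform on $[0,1]$, let the label always be 1, and use the 0-1 loss. Let $h_n$ predict 1 on the training inputs and 0 elsewhere. All empirical losses vanish, while $F(P,h_n)=1$.

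Take $n=10^6$, $\gamma=2$ and $K=200$ equal intervals. Then $b<1518$ and $2\cdot10^{10}\le u\le2.7\cdot10^{10}$. The condition on $\delta_2$ holds, and the right side of (1) is below $0.26$. □

The proof in TEB breaks at its equation (26), which treats the samples of an area as i.i.d. draws from $P_i$ after conditioning on the trained model. Changing constants cannot give a useful repair, since this memorizer and the perfect classifier have the same counts and training losses.

### 3.2 Main results

We replace the training loss by the loss under a distribution $Q_n$ built from $S_n$.

**Construction.** Fix integers $N,m\ge1$ and a tolerance $\epsilon>0$. Choose a reference distribution $\nu_i$ on each area, for example the uniform one. Let $N_i$ be the number of points of $S_N$ in $\mathcal Z_i$, and set

$$Q_n=Q_{\rm init}:=\sum_{i=1}^K\frac{N_i+1}{N+K}\,\nu_i\qquad(N\le n<N+m).$$

For $n\ge N$, obtain $Q_{n+m}$ from $Q_n$ by testing $h_n$ on the next $m$ points. Put

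$$g_n=\frac{\ell(h_n,\cdot)}C,\qquad q_n=\mathbb E_{Q_n}g_n,\qquad\hat\mu_n=\frac1m\sum_{t=n+1}^{n+m}g_n(z_t).$$

Let $v_n$ be the point of $[\sqrt{\hat\mu_n}-\epsilon,\sqrt{\hat\mu_n}+\epsilon]$ closest to $\sqrt{q_n}$. With the convention $0/0=0$, define

$$dQ_{n+m}\propto e^{\lambda_ng_n}\,dQ_n,\qquad\lambda_n=\frac{v_n-\sqrt{q_n}}{2(v_n+\sqrt{q_n})}.\tag{2}$$

Thus $Q_n$ depends only on $S_n$ and the earlier models $h_{n-m},h_{n-2m},\dots$. The certified model $h_n$ is trained on all $n$ points and is left unchanged. The complexity of the distribution is

$$D=\sum_{i:\,p_i>0}p_i\,\mathrm{KL}(P_i\|\nu_i)+\ln\frac{N+K}{N+1}.\tag{3}$$

**Theorem 3.1** (General bound). *Let $\delta\in(0,1)$, $L=\ln(12/\delta)$ and $m=\lceil L/\epsilon^2\rceil$. For every algorithm, every $P$ and every integer $W\ge1$,*

$$\frac1W\sum_{n=N}^{N+W-1}\Pr\Big(\big|\sqrt{F(P,h_n)}-\sqrt{F(Q_n,h_n)}\big|>3\epsilon\sqrt C\Big)\le\frac\delta2+\frac{8mD}{W\epsilon^2}.\tag{4}$$

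*In particular, suppose $\epsilon\ge(17DL/(\delta W))^{1/4}$, and let $n$ be uniform on $\{N,\dots,N+W-1\}$, independently of everything else. With probability at least $1-\delta$, both*

$$F(P,h_n)\le F(Q_n,h_n)+6\epsilon\sqrt{C\,F(Q_n,h_n)}+9C\epsilon^2\tag{5}$$

*and the same inequality with $P$ and $Q_n$ exchanged hold.*

By Markov's inequality, for any $\alpha\in(0,1)$, the failure probability of (5) is at most $\delta/\alpha$ at all but an $\alpha$ fraction of the sizes in the window. The following comments take $W=N$ and fixed confidence.

- *No dependence on the model class:* The algorithm may interpolate, memorize or have any number of parameters. In the example of Proposition 1 with uniform references, $F(Q_n,h_n)=1$, which is the true error.
- *Complexity of the distribution:* On a finite space with uniform references, $D\le\ln|\mathcal Z|+\ln(1+K/N)$. The required sample size thus scales with the number of bits in one data point. Learning $P$ in total variation can take order $|\mathcal Z|$ samples.
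- *Complexity of the loss:* The uncertainty in (5) has order $(D/N)^{1/4}$ in general. It falls to $(D/N)^{1/2}$ as the estimated error approaches zero.
- *Alignment of partition and data:* If $\nu_i=\nu(\cdot\mid\mathcal Z_i)$ for a single $\nu$, refining $\Gamma$ lowers the first term of (3) and raises the second. When the first term is $O(K/N)$, the uncertainty is $O(K^{1/4}N^{-1/2})$. By contrast, $u\ge2nb+n^2/K$, so the uncertainty claimed in (1) is never of smaller order than $n^{-1/4}+K^{-1/2}$.

*Proof sketch.* Suppose that $Q_n$ misjudges $h_n$. The next $m$ points are fresh for $h_n$ and reveal the mistake. Update (2) then lowers the divergence from $P$ by order $\epsilon^2$. The divergence starts at $D$ or less on average and stays nonnegative. Up to validation noise, each residue class modulo $m$ therefore contains $O(D/\epsilon^2)$ mistakes. Appendix A gives the full proof. □

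The quantity $D$ may be unknown or infinite, and integrals under $Q_n$ may be expensive. Unlabeled inputs remove both obstacles.

Let $\mathcal Z=\mathcal X\times\mathcal Y$ with $\mathcal Y$ finite. Let $x'_1,\dots,x'_{m'}$ be i.i.d. inputs from $P$, independent of the labeled data and the algorithm. Run the construction with $Q_{\rm init}$ uniform on the $m'|\mathcal Y|$ indexed pairs $(x'_j,y)$. Every integral is then a finite sum.

**Theorem 3.2** (Computable bounds). *In this setting, the following hold for every algorithm, every $P$ and every $W\ge1$.*

*(a) If $m,m'\ge4\ln(12/\delta)/\epsilon^2$, then (4) holds with $D$ replaced by $\ln|\mathcal Y|$.*

*(b) If (2) uses $\lambda_n=4(\hat\mu_n-q_n)$ instead, then for all $m,m'\ge1$,*

$$\Big(\frac1W\sum_{n=N}^{N+W-1}\mathbb E\big(F(P,h_n)-F(Q_n,h_n)\big)^2\Big)^{1/2}\le C\sqrt{\frac{m\ln|\mathcal Y|}{2W}+\frac1{4m}+\frac1{4m'}}+\frac C{2\sqrt{m'}}.\tag{6}$$

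For a numerical example at the scale of ImageNet, take the 0-1 loss, $|\mathcal Y|=1000$, $N=W=640{,}000$, $m=215$ and $m'=10^4$. The right side of (6) is below $0.054$ for every architecture and training method. The estimate uses up to about 3,000 earlier models. In single-pass training these are checkpoints. Otherwise they require retraining.

**Comparison with earlier bounds.** The bounds below hold at every sample size, which ours do not. Each of them, however, contains a term that need not vanish.

- *Robustness and stability.* The bounds of Xu & Mannor (2012) and Kawaguchi et al. (2022) add a robustness level to an uncertainty of order $\sqrt{K/n}$ or $\sqrt{|T|\ln K/n}$. That level can equal $C$ for an accurate classifier, and so can the uniform stability parameter. Neither appears in (5).
- *Surrogates and unlabeled data.* For binary labels, the error of a surrogate $h'$ plus its disagreement with $h$ exceeds the error of $h$ by exactly $2\Pr(h'\text{ errs and }h\text{ does not})$. This slack persists whenever the two models keep making different mistakes. With suitable $m$ and $m'$, the error in (6) tends to zero for every algorithm as $W$ grows.

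## 4 An inequality for reweighted distributions

Both theorems rest on a deterministic statement about one update.

**Theorem 4.1.** *Let $P'$ and $Q$ be distributions with $\mathrm{KL}(P'\|Q)<\infty$. Let $g$ take values in $[0,1]$, put $\mu=\mathbb E_{P'}g$ and $q=\mathbb E_Qg$, and let $\hat\mu\in[0,1]$. For $dQ^+\propto e^{\lambda g}dQ$, write $\Delta=\mathrm{KL}(P'\|Q^+)-\mathrm{KL}(P'\|Q)$.*

*(i) Choose $v$ and $\lambda$ as in (2), and set $s=v-\sqrt q$ and $r=(|\sqrt{\hat\mu}-\sqrt\mu|-\epsilon)_+$. Then*

$$\Delta\le-s^2/8+2r^2.$$

*(ii) If $\lambda=4(\hat\mu-q)$, then $\Delta\le2(\hat\mu-\mu)^2-2(q-\mu)^2$.*

*Remark 1.* Part (ii) is the usual analysis of exponentiated gradient (Kivinen & Warmuth, 1997). Part (i) charges only for validation noise beyond the tolerance. This avoids a union bound over sample sizes and gives the optimal dependence on $\delta$.

*Remark 2.* The partition enters our proof only through $\mathbb E\,\mathrm{KL}(P\|Q_{\rm init})\le D$. Any density estimator fitted to $S_N$ can serve as $Q_{\rm init}$, with its expected divergence in place of $D$.

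## 5 Tightness

The lower bounds use a single area and the uniform reference $\nu$, so that $D=\mathrm{KL}(P\|\nu)$. They apply to estimators that know the algorithm and have unlimited computation.

### 5.1 The rate is optimal

**Theorem 5.1.** *There are universal constants $c,x_0>0$ with the following property. Let $0<\beta\le1/2$ and $d\ge\beta^2$, and suppose $x:=d/(N\beta^4)\le x_0$. Then there are a finite space, a 0-1 loss and a deterministic order-invariant algorithm such that, for all estimators $\hat F_n(S_n)$, some $P$ with $\mathrm{KL}(P\|\nu)\le d$ satisfies*

$$\frac1N\sum_{n=N}^{2N-1}\Pr\big(|\hat F_n-F(P,h_n)|\ge\beta/4\big)\ge c\,x\ln(1/x).\tag{7}$$

Theorem 3.1 with $W=N$, $\epsilon=\beta/25$ and $\delta=x$ bounds the same average by $O(x\ln(1/x))$ for every algorithm. The minimax failure probability is therefore $\Theta(x\ln(1/x))$. Equivalently, for small $\delta$, the best accuracy at confidence $1-\delta$ is

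$$\Theta\Big(\Big(\frac{d\ln(1/\delta)}{\delta N}\Big)^{1/4}\Big)$$

whenever this quantity is below $\min\{1/2,\sqrt d\}$. That restriction is natural, since $F(\nu,h_n)$ is already accurate to $\sqrt{d/2}$ by Pinsker's inequality. The theorem also shows that the dependence on $D$ cannot be removed.

### 5.2 Exceptional sample sizes are necessary

**Theorem 5.2.** *For every $n$, there are a finite space, a 0-1 loss and an empirical risk minimizer such that, for every estimator $\hat F(S_n)$, some $P$ with $\mathrm{KL}(P\|\nu)\le\ln2$ satisfies*

$$\Pr\big(|\hat F-F(P,h_n)|\ge1/4\big)\ge\frac1{2e}.$$

## 6 Conclusion

Training losses and area counts cannot certify an arbitrary trained model. Models trained on prefixes of the same data supply the missing information. They yield a two-sided estimate of the test error at most sample sizes, at the optimal rate.

The result has limitations. It gives no guarantee at one prescribed sample size, and its dependence on $1/\delta$ is polynomial. Section 5 shows that both features are unavoidable. Without unlabeled data, $D$ can be very large for images. The construction can require many training runs, and we report no experiments. Finally, we do not prove that the term $\ln\frac{N+K}{N+1}$ in (3) is separately optimal.

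## A Proofs

### A.1 Upper bounds

By rescaling, take $C=1$.

*Proof of Theorem 3.1.* Assume $D<\infty$, since otherwise there is nothing to prove. Define

$$\mu_n=F(P,h_n),\qquad s_n=v_n-\sqrt{q_n},\qquad r_n=\big(|\sqrt{\hat\mu_n}-\sqrt{\mu_n}|-\epsilon\big)_+.$$

All sums run over $N\le n<N+W$.

**Step 1: total size of the updates.** Theorem 4.1(i) with $P'=P$ gives, for every outcome,

$$s_n^2\le8\big[\mathrm{KL}(P\|Q_n)-\mathrm{KL}(P\|Q_{n+m})\big]+16r_n^2.$$

The brackets telescope in each residue class modulo $m$. There are at most $m$ classes, each starts at $Q_{\rm init}$, and divergences are nonnegative. Hence

$$\sum_ns_n^2\le8m\,\mathrm{KL}(P\|Q_{\rm init})+16\sum_nr_n^2.\tag{8}$$

**Step 2: validation noise.** The points $z_{n+1},\dots,z_{n+m}$ are independent of $h_n$. Apply Lemma B.1 conditionally on $h_n$. Since $m\epsilon^2\ge L$,

$$\Pr\big(|\sqrt{\hat\mu_n}-\sqrt{\mu_n}|>\epsilon\big)\le2e^{-L},\qquad\mathbb Er_n^2\le\epsilon^2e^{-L}/L^2.\tag{9}$$

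**Step 3: counting mistakes.** The definition of $v_n$ gives

$$|\sqrt{\mu_n}-\sqrt{q_n}|\le|\sqrt{\mu_n}-\sqrt{\hat\mu_n}|+\epsilon+|s_n|.$$

An error above $3\epsilon$ therefore forces the first or the last term above $\epsilon$. Use $\Pr(|s_n|>\epsilon)\le\mathbb Es_n^2/\epsilon^2$ together with (8), (9) and Lemma B.2. The left side of (4) is at most

$$\frac{8mD}{W\epsilon^2}+\Big(2+\frac{16}{L^2}\Big)e^{-L}.$$

Since $L>2$, the second term is at most $6e^{-L}=\delta/2$. This proves (4).

For the last claim, if $\epsilon\ge1/3$ the event in (4) is empty. Otherwise $m\le1.05L/\epsilon^2$, and the condition on $\epsilon$ gives $8mD/(W\epsilon^2)\le\delta/2$. Squaring $\sqrt{\mu_n}\le\sqrt{q_n}+3\epsilon$ and $\sqrt{q_n}\le\sqrt{\mu_n}+3\epsilon$ completes the proof. □

*Proof of Theorem 3.2.* Let $P'$ give the indexed pair $(x'_j,y)$ mass $P(y\mid x'_j)/m'$. This distribution is used only in the analysis. Its density with respect to $Q_{\rm init}$ is at most $|\mathcal Y|$, so $\mathrm{KL}(P'\|Q_{\rm init})\le\ln|\mathcal Y|$.

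Put $\mu'_n=F(P',h_n)$. Conditionally on $h_n$, the variables $\mu'_n$ and $\hat\mu_n$ are independent. They are averages of $m'$ and $m$ i.i.d. variables in $[0,1]$, respectively, each with mean $\mu_n$.

(a) Theorem 4.1(i) gives (8) with $P'$ in place of $P$, and with $r_n$ replaced by

$$r'_n=\big(|\sqrt{\hat\mu_n}-\sqrt{\mu'_n}|-\epsilon\big)_+\le\big(|\sqrt{\hat\mu_n}-\sqrt{\mu_n}|-\tfrac\epsilon2\big)_++\big(|\sqrt{\mu'_n}-\sqrt{\mu_n}|-\tfrac\epsilon2\big)_+.$$

By Lemma B.1, each term on the right has second moment at most $\epsilon^2e^{-L}/(4L^2)$. Thus $\mathbb E(r'_n)^2\le\epsilon^2e^{-L}/L^2$. The first inequality in (9) still holds, so Step 3 applies with $\ln|\mathcal Y|$ in place of $D$.

(b) Telescoping Theorem 4.1(ii) in each residue class gives

$$\sum_n(q_n-\mu'_n)^2\le\frac m2\ln|\mathcal Y|+\sum_n(\hat\mu_n-\mu'_n)^2.$$

We also have $\mathbb E(\hat\mu_n-\mu'_n)^2\le\frac1{4m}+\frac1{4m'}$ and $\mathbb E(\mu'_n-\mu_n)^2\le\frac1{4m'}$. Minkowski's inequality yields (6). □

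*Proof of Theorem 4.1.* The definition of $Q^+$ gives $\Delta=-\lambda\mu+\ln\mathbb E_Qe^{\lambda g}$.

(i) If $s=0$, then $\Delta=0$. Assume $s\ne0$. The point $v$ lies between $\sqrt q$ and $\sqrt{\hat\mu}$, so $v\ge0$ and $|\lambda|\le1/2$. Using $e^t\le1+t+t^2$ for $|t|\le1$ and $g^2\le g$, we get

$$\Delta\le\lambda(q-\mu)+\lambda^2q.$$

Now $\lambda(q-v^2)=-s^2/2$ and $\lambda^2q\le s^2/4$. Therefore

$$\Delta\le-s^2/4+\lambda(v^2-\mu).$$

If $s>0$, then $v=\sqrt{\hat\mu}-\epsilon\le\sqrt\mu+r$. Hence $v^2-\mu\le2v(v-\sqrt\mu)\le2vr$, and $\lambda(v^2-\mu)\le sr$.

If $s<0$, then $v=\sqrt{\hat\mu}+\epsilon\ge\sqrt\mu-r$ and $v<\sqrt q$. Hence

$$\lambda(v^2-\mu)\le|\lambda|(2vr+r^2)\le|s|r/2+r^2/2.$$

In both cases $\lambda(v^2-\mu)\le s^2/8+2r^2$, which proves (i).

(ii) Hoeffding's lemma gives $\Delta\le\lambda(q-\mu)+\lambda^2/8$. For $\lambda=4(\hat\mu-q)$, the right side equals $2(\hat\mu-\mu)^2-2(q-\mu)^2$. □

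### A.2 Lower bounds

Both proofs use the following family. The space $\mathcal Z$ is a cube with coordinates in $\{-1,1\}$, divided into groups of sizes $M_j$. A model is a coordinate $a$, with loss $(1-z^{(a)})/2$.

Draw $P$ at random as follows. Independently in each group, mark no coordinate with probability $1/2$, and otherwise mark one uniformly chosen coordinate. Under $P$ the coordinates are independent, with mean $\beta$ if marked and mean 0 otherwise. A marked model has error $(1-\beta)/2$ and an unmarked model has error $1/2$. Each marked coordinate contributes at most $\ln(1+\beta^2)$ to $\mathrm{KL}(P\|\nu)$, by Jensen's inequality.

Let $\Lambda_a=\prod_{t\le n}(1+\beta z_t^{(a)})$. By Bayes' rule, a coordinate $a$ in group $j$ is marked with posterior probability

$$\pi_a=\frac{\Lambda_a}{M_j+\sum_{a'\text{ in group }j}\Lambda_{a'}}.$$

If $\Lambda_a\le M_j$, then $\pi_a\le1/2$, and we call $a$ *undecided*. An estimate is at distance less than $\beta/4$ from at most one of the two possible errors. So when the algorithm returns an undecided $a$, every estimator fails with posterior probability at least $\min\{\pi_a,1-\pi_a\}=\pi_a$. Averaging over $P$ and the data,

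$$\Pr\big(|\hat F_n-F(P,h_n)|\ge\beta/4\big)\ge\Pr(h_n\text{ is undecided and marked}).\tag{10}$$

*Proof of Theorem 5.1.* Set

$$\tau=N\beta^2,\qquad J=\lfloor d/\beta^2\rfloor,\qquad G=\lceil8/x\rceil,\qquad R=\lfloor\tfrac14\log_2(1/x)\rfloor.$$

Since $x\tau=d/\beta^2\ge1$, we have $\tau\ge1/x$, $J\ge x\tau/2$ and $JG\ge4\tau$. For small $x_0$, we also have $1\le R\le G$ and $R+2\le\tau$.

For an offset $w\in\{0,\dots,G-1\}$, use $J$ groups of sizes $M_j=2^{w+jG}$, $0\le j<J$. Every $P$ in the family satisfies $\mathrm{KL}(P\|\nu)\le J\beta^2\le d$.

Call a coordinate $a$ in group $j$ a *candidate* if $2^{-R}M_j\le\Lambda_a<M_j$. Candidates are undecided. The algorithm returns the first candidate, or the first coordinate if there is none.

Fix $n\in[N,2N)$. Let $\Lambda$ have the law of $\Lambda_a$ for a marked coordinate, and let $Y=\log_2\Lambda$. Define

$$\rho_r=\sum_{j=0}^{J-1}\Pr\big(\lfloor Y\rfloor=w+jG-r\big)\quad(1\le r\le R),\qquad\rho=\sum_{r=1}^R\rho_r.$$

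Because $R\le G$, these events are disjoint, so $\rho\le1$.

**Step 1: $\rho$ is large on average over the offset.** The average of $\rho_r$ over $w$ is $G^{-1}\Pr(-r\le Y<JG-r)$. We have $\mathbb E\Lambda^{-1}=1$ and $\mathbb E\Lambda=(1+\beta^2)^n\le e^{2\tau}\le2^{3\tau}$. Markov's inequality gives

$$\Pr(Y<-r)\le\tfrac12,\qquad\Pr(Y\ge JG-r)\le2^{R-\tau}\le\tfrac14.$$

So the average of $\rho$ over $w$ is at least $R/(4G)$.

**Step 2: each $\rho_r$ is small for every offset.** Write $Y=n\log_2(1-\beta)+\kappa B$. Here $B\sim\mathrm{Bin}(n,(1+\beta)/2)$ and $\kappa=\log_2\frac{1+\beta}{1-\beta}\in[2\beta,2]$.

The values of $B$ counted by $\rho_r$ lie in intervals of length $1/\kappa$, separated by gaps of length $(G-1)/\kappa$. Each interval holds at most $1+1/\kappa\le3/\kappa$ integers. These values therefore split into at most $3/\kappa$ sets, each with spacing at least $(G-1)/\kappa$.

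The law of $B$ is unimodal. Its success probability lies in $[1/2,3/4]$, so its largest mass is at most $c_0/\sqrt n$ for a universal $c_0$. Lemma B.3 gives

$$\rho_r\le\frac3\kappa\Big(\frac{2c_0}{\sqrt n}+\frac\kappa{G-1}\Big)\le\frac{3c_0}{\sqrt\tau}+\frac3{G-1}\le c_1\sqrt x$$

for a universal $c_1$.

**Step 3: unmarked candidates are rare.** The variable $\Lambda_a$ is the likelihood ratio of a marked coordinate to an unmarked one. So for an unmarked $a$ in group $j$,

$$\Pr\big(\lfloor\log_2\Lambda_a\rfloor=w+jG-r\big)\le\frac{2^r}{M_j}\Pr\big(\lfloor Y\rfloor=w+jG-r\big).$$

Given any marking, the expected number of unmarked candidates is therefore at most

$$\sum_{r=1}^R2^r\rho_r\le2^{R+1}c_1\sqrt x\le2c_1x^{1/4}.$$

This is at most $1/2$ when $x_0$ is small.

**Step 4: conclusion.** The events that the groups contain a marked candidate are independent, and their probabilities sum to $\rho/2$. At least one occurs with probability at least $1-e^{-\rho/2}\ge\rho/3$.

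Given the marking, the unmarked coordinates are independent of the marked ones. By Step 3, with probability at least $\rho/6$ there is a marked candidate and no unmarked one. On that event $h_n$ is undecided and marked.

By Step 1, we can fix $w$ so that the average of $\rho$ over $n\in[N,2N)$ is at least $R/(4G)$. This choice does not depend on the estimators. By (10), the left side of (7), averaged over $P$, is at least $R/(24G)\ge c\,x\ln(1/x)$. Some $P$ attains at least this average. □

*Proof of Theorem 5.2.* Use one group of size $M=2^n$ and take $\beta=1$. Then $\mathrm{KL}(P\|\nu)\le\ln2$. Every $\Lambda_a$ is $0$ or $M$, so every coordinate is undecided. Let the algorithm return the first coordinate of minimal training loss.

With probability $\frac12(1-1/M)^{M-1}\ge1/(2e)$, some coordinate is marked and no other has zero training loss. The algorithm then returns the marked coordinate. Inequality (10) gives the claim on average over $P$, and hence for some $P$. □

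## B Supporting lemmas

These facts are standard, and we include their proofs for completeness. For binomial variables, the first tail bound goes back to Okamoto (1958).

**Lemma B.1.** *Let $\hat\mu$ be the average of $m$ i.i.d. variables in $[0,1]$ with mean $\mu$, and let $\xi=|\sqrt{\hat\mu}-\sqrt\mu|$. For every $t>0$,*

$$\Pr(\xi>t)\le2e^{-mt^2},\qquad\mathbb E(\xi-t)_+^2\le\frac{t^2e^{-mt^2}}{(mt^2)^2}.$$

*Proof.* Let $\mathrm{kl}$ be the divergence between Bernoulli laws. Theorem 1 of Hoeffding (1963) bounds $\Pr(\hat\mu\ge y)$ for $y\in[\mu,1]$, and $\Pr(\hat\mu\le y)$ for $y\in[0,\mu]$, by $e^{-m\,\mathrm{kl}(y\|\mu)}$. Divergence dominates squared Hellinger distance, so $\mathrm{kl}(y\|\mu)\ge(\sqrt y-\sqrt\mu)^2$. This gives the first claim. For the second,

$$\mathbb E(\xi-t)_+^2\le\int_0^\infty4s\,e^{-m(t+s)^2}\,ds\le4e^{-mt^2}\int_0^\infty s\,e^{-2mts}\,ds=\frac{e^{-mt^2}}{m^2t^2}.\qquad\square$$

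**Lemma B.2.** *The initial distribution of Theorem 3.1 satisfies $\mathbb E\,\mathrm{KL}(P\|Q_{\rm init})\le D$.*

*Proof.* By the chain rule, with sums over $p_i>0$,

$$\mathrm{KL}(P\|Q_{\rm init})=\sum_ip_i\,\mathrm{KL}(P_i\|\nu_i)+\sum_ip_i\ln\frac{p_i(N+K)}{N_i+1}.$$

Since $N_i\sim\mathrm{Bin}(N,p_i)$,

$$\mathbb E\frac{p_i}{N_i+1}=\frac{1-(1-p_i)^{N+1}}{N+1}\le\frac1{N+1}.$$

Apply Jensen's inequality to each logarithm. □

**Lemma B.3.** *Let $B$ have a unimodal law on the integers with largest mass $p^*$. If the points of a finite set $E$ of integers are at least $H>0$ apart, then $\Pr(B\in E)\le2p^*+1/H$.*

*Proof.* Let $t_1<t_2<\cdots$ be the points of $E$ at or to the right of a mode. The first has mass at most $p^*$. For $i\ge2$, monotonicity gives $\Pr(B=t_i)\le\Pr(t_{i-1}<B\le t_i)/H$. The same argument applies to the left of the mode. The intervals used are disjoint, so summing proves the claim. □
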